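# ROBUST ESTIMATION IN HETEROSCEDASTIC LINEAR MODELS WITHOUT BOUNDS ON THE VARIANCES

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: Primary 62J05, Secondary 62G35

Key words and phrases. Weighted M-estimates, adaptation, vanishing variances, leverage, Vapnik–Chervonenkis dimension

**Abstract.** For a heteroscedastic linear model with a fixed number of coefficients, we construct a weighted M-estimate that is asymptotically equivalent to the one based on the true variances. The variances may approach zero or infinity, the design need not stabilize, and no starting estimate is assumed. The errors are symmetric, with a Hölder continuous distribution function and unique quartiles, and the score function is monotone and suitably regular. For variance models of bounded Vapnik–Chervonenkis dimension, including the power and exponential models, the only further requirement is a known bound of order $o(1/\log\log N)$ on the leverages of the correctly weighted design. For this family of models the order is sharp: with any larger bound there is a model in which no estimate adapts. The theorem also covers models of growing dimension.

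## 1. Introduction

The model studied here is

$$Y_i=\tau_i+\sigma_i\epsilon_i,\qquad \tau_i=x_i\beta,\qquad i=1,\dots,N. \tag{1.1}$$

The nonrandom rows $x_i$ form an $N\times p$ matrix of rank $p$, and $p$ is fixed. The scales $\sigma_i$ are positive and unknown. The $\epsilon_i$ are independent with a common unknown symmetric distribution function $F$. The design, the scales and $\beta$ may all change with $N$. Often one postulates

$$\sigma_i=H(x_i,\beta,\theta) \tag{1.2}$$

with $H$ known. Familiar choices are

$$\sigma_0(1+|\tau_i|)^\theta,\qquad \sigma_0|\tau_i|^\theta,\qquad \sigma_0e^{\theta\tau_i},\qquad \sigma_0(1+\theta\tau_i^2)^{1/2}. \tag{1.3}$$

Carroll and Ruppert (1982, Theorem 1) proved that estimating the weights of an M-estimate costs nothing to first order, a property called adaptation. They assume that the scales are bounded away from zero, that the log scale is a Lipschitz function of the mean, and that $N^{-1}\sum x_i'x_i/\sigma_i^2$ has a positive definite limit. They also need $N^{1/2}$-consistent starting estimates of $\beta$ and $\theta$. These conditions exclude the second model in (1.3), due to Box and Hill (1974), when $\theta>0$ and the means approach zero.

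Much later work has relaxed the form of $H$. Carroll (1982) and Robinson (1987) allow an unknown variance function for least squares, Zhao (2001) does so for median regression, and Arai, Otsu and Xu (2024) assume monotonicity in a covariate. Bianco and Boente (2002) treat robust one-step estimates with random carriers. As far as we know, these exact equivalence results all concern information of order $N$, with bounds or moment conditions on the weights.

Results on rates are available outside that setting. Baby, Das, Nagaraj and Netrapalli (2023) allow a vanishing linear scale with Gaussian design and errors, and obtain optimal rates up to logarithms. Han, Shetty and Shkrob (2026) and Compton and Schramm (2026) study rates for unstructured variances.

When the scales are known, asymptotic normality needs only the condition of Huber (1973) that the largest leverage of the weighted design tend to zero. Our first aim is to show that adaptation needs very little more. For each model in (1.3), and for every model of bounded dimension in the sense of Section 2, a leverage bound of order $o(1/\log\log N)$ suffices. Our second aim is to show that the iterated logarithm cannot be removed from this general statement. Thus Huber's condition alone does not guarantee adaptation.

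## 2. Weighted robust estimates under a leverage condition

For $s\in(0,\infty)^N$, define the information matrix and the leverages by

$$S(s)=\sum_{i=1}^N x_i'x_i/s_i^2,\qquad \pi_i(s)=x_iS(s)^{-1}x_i'/s_i^2 . \tag{2.1}$$

The leverages sum to $p$. For the true vector $\sigma=(\sigma_i)$ we write $S=S(\sigma)$ and $\pi_i=\pi_i(\sigma)$.

A *variance model* is a known set $\mathcal M=\mathcal M_N\subset(0,\infty)^N$. Its *dimension* is the Vapnik–Chervonenkis (VC) dimension of the family of sets

$$\{(i,y):P(x_i,s_i,\tilde s_i)>y\}\subset\{1,\dots,N\}\times\mathbb R, \tag{2.2}$$

where $s,\tilde s\in\mathcal M$ and $P$ is a polynomial of degree at most two.

Let $\psi$ be odd and nondecreasing, and put $\rho(x)=\int_0^x\psi$. The estimate with known scales, $\hat\beta_{opt}$, is any minimizer of $\sum\rho((Y_i-x_ib)/\sigma_i)$. Our estimate $\hat\beta$ is any minimizer of

$$\sum_{i=1}^N\rho_N\big((Y_i-x_ib)/\hat\sigma_i\big). \tag{2.3}$$

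The $\hat\sigma_i$ are constructed in Section 3. Here $\rho_N(x)=\int_0^x\psi_N$, where $\psi_N$ is $\psi$ clipped at the levels $\pm\delta^{-1/4}$ and $\delta\to0$ is given in (2.7). If $\psi$ is bounded, then $\psi_N=\psi$ for large $N$. In that case $\hat\beta$ differs from the Carroll–Ruppert estimate only in its weights.

**Theorem 1.** *Under B1–B5 below,*

$$S^{1/2}(\hat\beta-\hat\beta_{opt})\xrightarrow{P}0 \tag{2.4}$$

*and*

$$S^{1/2}(\hat\beta-\beta)\xrightarrow{\mathcal L}N\big(0,\ \lambda^{-2}E\psi^2(\epsilon_1)\,I_p\big). \tag{2.5}$$

*Moreover, $S^{-1/2}S(\hat\sigma)S^{-1/2}\to I_p$ in probability. The convergence is uniform over $\beta\in\mathbb R^p$ and over all $\sigma$ satisfying B4.*

In the following conditions, $F$ and $\psi$ are fixed, while $D$, $\ell$ and $\eta$ are known numbers that may depend on $N$.

**B1.** $F$ is symmetric and Hölder continuous with some exponent $\gamma\in(0,1]$, and $x=1$ is the only solution of $F(x)=3/4$.

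**B2.** $\psi$ is odd and nondecreasing, and one of the following holds.

(a) $\psi$ is Lipschitz and continuously differentiable outside a finite set, $E\psi^2(c\epsilon_1)<\infty$ for every $c>0$, and $\lambda=E\psi'(\epsilon_1)>0$.

(b) $\psi$ is bounded, $F$ has a bounded continuous density $f$, and $\lambda=\int f\,d\psi>0$.

**B3.** $\mathcal M$ has dimension at most $D$, and $\max_i\pi_i(s)\le\ell$ for every $s\in\mathcal M$.

**B4.** Some $s^\circ\in\mathcal M$ satisfies $\max_i|\log(s_i^\circ/\sigma_i)|<\eta$, and $\eta\to0$.

**B5.** With $\Lambda=\sup\{s_i/\tilde s_i:s,\tilde s\in\mathcal M,\ i\le N\}$, which may be infinite,

$$\kappa=D\,\ell\,\log\log\big(16+\min(N/D,\Lambda)\big)\to0. \tag{2.6}$$

For $N$ so large that $\kappa+\eta<1/e$, we set

$$\delta=1/|\log(\kappa+\eta)|. \tag{2.7}$$

Appendix B contains the proof. The equation $F(1)=3/4$ fixes the unit of scale, so that $\sigma_i$ is the median of $|Y_i-\tau_i|$. The rest of B1 is a restriction that Carroll and Ruppert do not make. Condition B2 covers Huber's $\psi$ and least absolute deviations with no moment assumption, and least squares with finite variance.

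The leverage part of B3 is arranged by deleting from a given model the vectors that violate it. By B4, it is then really an assumption on the true leverages. The next result, proved in Appendix E, makes this explicit.

**Corollary.** *Assume B1 and B2, and let $\max_i\pi_i\le\ell_N$ for a known sequence $\ell_N$. In each case below, $\mathcal M$ can be chosen so that the conclusions of Theorem 1 hold.*

*(i) Model (1.2) holds and $\ell_N\log\log N\to0$. Here $H$ is a fixed function built from finitely many arithmetic operations, exponentials, logarithms and case distinctions by inequalities. If the scales are known to lie in a fixed compact subset of $(0,\infty)$, then $\ell_N\to0$ suffices.*

*(ii) $\sigma_i=H(\tau_i)$ with $H$ unknown and possibly depending on $N$. On an interval containing the $\tau_i$, the total variation of $\log H$ is at most a known $J\ge1$, and $J\ell_N\log\log(16+N/J)\to0$.*

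Part (i) includes all of (1.3), with unrestricted parameters. If $\ell_N=O(1/N)$, part (ii) asks only that $J=o(N)$. Thus $H$ may jump, and it may oscillate on a scale much finer than the error $N^{-1/2}$ of a preliminary fit.

## 3. Estimation of the scales

A pair $(b,s)$ asserts that the quartiles of $Y_i$ are $x_ib\pm s_i$. We check this assertion on the observations that the pair itself declares informative. Among the pairs that pass, we choose one that claims nearly the most information.

Replace $\mathcal M$ by a countable dense subset, which preserves B3 and B4, and let $b$ range over $\mathbb Q^p$. Let $\mathcal A$ be the family of sets $\{i:P(x_i,s_i,\tilde s_i)>0\}$, with $P,s,\tilde s$ as in (2.2). For $u\ne0$ put

$$w_i(s,u)=\frac{(x_iu)^2}{s_i^2\,u'S(s)u}. \tag{3.1}$$

These weights sum to one, and $w_i(s,u)\le\pi_i(s)\le\ell$ by the Cauchy–Schwarz inequality.

Let $\xi_1,\dots,\xi_N\in\{0,1\}$ be independent fair coin tosses, independent of the data. With $\alpha_+=3/4$ and $\alpha_-=1/4$, define

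$$T(b,s)=\sup_{u\neq0,\ A\in\mathcal A,\ \pm}\Big|\sum_{i\in A}w_i(s,u)\big\{2\xi_i1(Y_i\le x_ib\pm s_i)-\alpha_\pm\big\}\Big|. \tag{3.2}$$

Call $s\in\mathcal M$ *acceptable* if $T(b,s)\le\delta$ for some $b$. In a fixed enumeration of $\mathcal M$, let $\hat s$ be the first acceptable vector with

$$\det S(\hat s)\ge(1-\delta)\sup\{\det S(s):s\text{ acceptable}\}. \tag{3.3}$$

If there is none, take the first member of $\mathcal M$.

The vector $\hat s$ uses only responses with $\xi_i=1$. Set $\hat\sigma_i=\hat s_i$ when $\xi_i=0$. To obtain the other $\hat\sigma_i$, repeat the construction with $1-\xi_i$ in place of $\xi_i$.

**Theorem 2.** *Assume B1 and B3–B5, and put $c_i=\sigma_i/\hat\sigma_i$. For a constant $K$ depending only on $F$,*

$$\sum_i\pi_i(c_i-1)^2\xrightarrow{P}0,\qquad \sum_i\pi_ic_i^2\,1(c_i>K)=O_p(\delta). \tag{3.4}$$

The proof is in Appendix C. The main difficulty is that a false pair can assign tiny scales to observations that lie near its regression plane by chance. We sort the observations into layers whose sizes grow doubly exponentially. Apart from terms that sum to a negligible amount, each layer lends weight $O(D\ell)$ to such accidents. Counting the layers gives the iterated logarithm in (2.6).

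Several ingredients are borrowed. Sample splitting for adaptation follows Bickel (1982) and Schick (1986). Checking a fit on sets where two candidates differ is the idea of Yatracos (1985), and optimizing over all fits with adequate residuals is in the spirit of Davies (1995). We do not claim that (3.3) can be computed quickly.

## 4. Necessity of the iterated logarithm

For bounded $D$ and unrestricted $\Lambda$, condition B5 reads $\ell\log\log N\to0$. The next theorem applies to all estimates, including randomized ones.

**Theorem 3.** *Let $F$ be normal and $p=1$. Suppose that $\ell\to0$ and $\liminf\ell\log\log N>0$. For large $N$ there are a design and a model $\mathcal M$, satisfying B3 with $D=80$, for which the following hold.*

*(i) Whatever $\psi$ is chosen in B2, no estimate satisfies (2.4) uniformly over $\beta$ and $\sigma\in\mathcal M$.*

*(ii) Let $\operatorname{sd}(\sigma)$ be the standard deviation of weighted least squares with known scales, and let $Z$ be standard normal. For every estimate $\tilde\beta$ and every $t>0$,*

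$$\sup_{\beta,\ \sigma\in\mathcal M}P\big(|\tilde\beta-\beta|>t\operatorname{sd}(\sigma)\big)\ge P\Big(|Z|>\frac{t}{(1+\frac15\ell\log\log N)^{1/2}}\Big)-o(1). \tag{4.1}$$

The proof, in Appendix D, works equally along a subsequence. Consequently, for fixed $D\ge80$ and $\ell\to0$, adaptation is possible in all models obeying B3 if and only if $\ell\log\log N\to0$. This concerns the whole family of models, and a particular model may need less. If $\ell\log\log N\to\infty$, the right side of (4.1) tends to one, so even the rate of convergence available with known scales is lost.

The construction hides a few accurate observations along a path in a tree. Second moment bounds for hidden paths were used in a detection problem by Arias-Castro, Candès, Helgason and Zeitouni (2008).

## 5. An example

Take the Box–Hill model with a regression line that crosses zero. Let $N=2n$ and

$$x_i=(1,a_i),\qquad a_i=(i-n-\tfrac12)/n,\qquad \beta=(0,1)',\qquad\sigma_i=|\tau_i|^\theta . \tag{5.1}$$

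The matrix $S$ is diagonal, with $S_{11}=\sum|a_i|^{-2\theta}$. For $0\le\theta<1/2$ the largest leverage has order $N^{2\theta-1}$. For $\theta=1/2$ it has order $1/\log N$, and for $\theta>1/2$ it does not tend to zero.

Part (i) of the Corollary, with $\ell_N=(\log\log N)^{-2}$, therefore gives one estimate that adapts for every $\theta\in[0,1/2]$, without knowledge of $\sigma_0$, $\theta$ or $\beta$. These are all the nonnegative $\theta$ for which Huber's condition holds. At $\theta=1/2$ the variance is proportional to $|\tau_i|$, and the intercept is estimated at rate $(N\log N)^{-1/2}$. A theorem requiring $\ell\log N\to0$ would miss this case.

An $N^{1/2}$-consistent start is not enough here. Suppose $\sigma_0$ and $\theta$ are known, and the starting value has the correct slope and the intercept $-\lfloor n^{1/2}\rfloor/n$. Its fitted values are $t_i=a_i-\lfloor n^{1/2}\rfloor/n$. Let $\tilde\beta$ be the Carroll–Ruppert estimate, which minimizes $\sum\rho((Y_i-x_ib)/|t_i|^\theta)$.

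**Proposition.** *(i) If $1/3<\theta\le1/2$, $F$ is normal and $\psi(x)=x$, then $\tilde\beta$ is not $N^{1/2}$-consistent.*

*(ii) If $\theta=1/2$, $\psi(x)=\operatorname{sign}x$ and B2(b) holds, then the intercept of $\tilde\beta$ has four times the asymptotic variance of the intercept of $\hat\beta_{opt}$.*

The calculations are in Appendix E.

## APPENDIX A

This appendix collects the empirical process bounds. From now on, $C$ denotes a constant depending at most on $p$, $F$ and $\psi$.

Let $Z_1,\dots,Z_n$ be independent. Let $\mathcal G$ be a countable class of measurable sets of pairs $(i,z)$ that contains the empty set and has VC dimension at most $v\ge1$. Put $X(G)=\#\{i:(i,Z_i)\in G\}$.

We use three standard facts (van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6). First, $\mathcal G$ picks out at most $\{e\max(m/v,1)\}^v$ subsets of any $m$ points. Second, complementation preserves VC dimension, and intersections of a bounded number of sets from classes of dimension at most $v$ form a class of dimension at most $Cv$. Third, symmetrization and the entropy bound give

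$$E\sup_{G\in\mathcal G}|X(G)-EX(G)|\le C(vn)^{1/2}. \tag{A.1}$$

For rare events we need a one-sided bound. Its proof uses a large auxiliary sample, a device found in Devroye (1982).

**Lemma A.1.** *For every integer $k\ge4$,*

$$E\sup_{G\in\mathcal G}\{X(G)-(k-1)EX(G)\}\le2v\Big\{1+\frac{\log(e\max(n/v,1))}{\log k}\Big\}. \tag{A.2}$$

**Proof of Lemma A.1.** For each $i$, take independent copies $Z_{i1},\dots,Z_{ik}$ of $Z_i$, and put $m_i(G)=\sum_j1_G(i,Z_{ij})$. By Jensen's inequality, the left side of (A.2) is at most

$$E\sup_G\sum_i\{2\cdot1_G(i,Z_{i1})-m_i(G)\}.$$

By exchangeability we may replace $Z_{i1}$ by $Z_{iJ_i}$, where the $J_i$ are independent and uniform on $\{1,\dots,k\}$.

Condition on all the $Z_{ij}$, and let $h=\frac12\log k$. For fixed $G$ the summands are independent. The moment generating function of the $i$th summand at $h$ is

$$k^{-m_i/2}\{1+(m_i/k)(k-1)\}\le2^{-m_i}(1+m_i)\le1 .$$

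Hence the conditional expectation of the supremum is at most $h^{-1}$ times the logarithm of the number of subsets that $\mathcal G$ picks out of the $nk$ points. The first standard fact gives (A.2). □

## APPENDIX B

**Proof of Theorem 1.** We use Theorem 2, whose proof does not depend on this appendix. Both proofs apply to an arbitrary sequence $(\beta,\sigma)$ satisfying B4, which gives the uniformity.

Put $z_i=S^{-1/2}x_i'/\sigma_i$. Then $\sum z_iz_i'=I_p$ and $\|z_i\|^2=\pi_i\le e^{4\eta}\ell\to0$. By Lindeberg's theorem,

$$W=\sum z_i\psi(\epsilon_i)\xrightarrow{\mathcal L}N(0,E\psi^2(\epsilon_1)I_p).$$

Fix $\Delta\in\mathbb R^p$ and put $d_i=z_i'\Delta$. Let $Q_N(\Delta)$ be the value of (2.3) at $b=\beta+S^{-1/2}\Delta$, minus its value at $\beta$. Define

$$X_i(c,t)=c\,\psi_N(c(\epsilon_i-t))-\psi(\epsilon_i)+\lambda t .$$

Since $\sum d_i^2=\|\Delta\|^2$,

$$Q_N(\Delta)+\Delta'W-\tfrac12\lambda\|\Delta\|^2=-\sum_id_i\int_0^1X_i(c_i,yd_i)\,dy. \tag{B.1}$$

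For nonrandom $c>0$ and $|t|\le1$, and for large $N$, we claim that

$$|EX_i(c,t)|\le C(1+c^2)|t|,\qquad EX_i^2(c,t)\le C+Cc^2\delta^{-1/2}1(c>K). \tag{B.2}$$

We also claim that, as $N\to\infty$, $c\to1$ and $t\to0$ jointly,

$$EX_i(c,t)=o(|t|),\qquad EX_i^2(c,t)\to0. \tag{B.3}$$

By symmetry, $E\psi_N(c\epsilon_1)=0$. Under B2(a) it follows that

$$E\psi_N(c(\epsilon_1-t))=-ct\int_0^1E\psi_N'(c(\epsilon_1-yt))\,dy .$$

Under B2(b), where $\psi_N=\psi$ eventually,

$$E\psi(c(\epsilon_1-t))=-\int\{F(y/c+t)-F(y/c)\}\,d\psi(y).$$

These formulas give the first part of (B.2). Since $F$ has no atoms, they give the first part of (B.3) by bounded convergence.

We may take $K\ge2$. For $c\le K$ we have $|\psi_N(c(x-t))|\le|\psi(Kx)|+C$, and this bound is square integrable under $F$. For $c>K$ we use $|\psi_N|\le\delta^{-1/4}$. This proves the second part of (B.2). The second part of (B.3) follows by dominated convergence, because $\psi$ is continuous $F$-almost everywhere.

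Consider the terms of (B.1) with $\xi_i=0$. Condition on all the coins and on the responses with $\xi_i=1$. The relevant $c_i$ are then constants, and the terms are independent. Fix $\nu>0$. Use (B.3) for those $c_i$ in a small neighborhood of one. For the others use (B.2) and $1+c_i^2\le C_\nu(c_i-1)^2$. Since $d_i^2\le\|\Delta\|^2\pi_i$, the absolute conditional mean and the conditional variance of this part of the sum are, for large $N$, both at most

$$\|\Delta\|^2\Big\{p\nu+C_\nu\sum\pi_i(c_i-1)^2+C\delta^{-1/2}\sum\pi_ic_i^21(c_i>K)\Big\}.$$

By (3.4) this is $\|\Delta\|^2p\nu+o_p(1)$. The terms with $\xi_i=1$ are treated in the same way. As $\nu$ is arbitrary, (B.1) is $o_p(1)$.

The convexity lemma of Pollard (1991) states that random convex functions converging in probability at each point to a nonrandom function converge uniformly on compact sets, in probability. Apply it to $Q_N(\Delta)+\Delta'W$, and recall that $W=O_p(1)$. With probability tending to one, $Q_N$ exceeds $Q_N(W/\lambda)$ everywhere on the sphere of any fixed positive radius about $W/\lambda$. By convexity all its minimizers lie inside that sphere. Hence

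$$S^{1/2}(\hat\beta-\beta)=W/\lambda+o_p(1). \tag{B.4}$$

Taking $c_i=1$ and $\psi_N=\psi$ gives the same expansion for $\hat\beta_{opt}$. That case needs no condition on the design beyond $\max\pi_i\to0$. This proves (2.4) and (2.5).

Finally, $\|S^{-1/2}S(\hat\sigma)S^{-1/2}-I_p\|\le\sum\pi_i|c_i^2-1|$, which is $o_p(1)$ by (3.4) and the Cauchy–Schwarz inequality. □

## APPENDIX C

**Proof of Theorem 2.** The summands in (3.4) are nonnegative, and the two halves of the construction have the same law. It therefore suffices to prove (3.4) with $c_i=\sigma_i/\hat s_i$ for all $i\le N$. Throughout, $N$ is large.

*Step (i): notation.* Write $S^\circ=S(s^\circ)$ and $\pi_i^\circ=\pi_i(s^\circ)$. Number the observations so that $\pi_i^\circ$ is nonincreasing. Then $\pi_i^\circ\le p/i$.

Choose $b^\circ\in\mathbb Q^p$ with $\max_i|x_i(b^\circ-\beta)|/\sigma_i\le\eta$, and let $F_i$ be the distribution function of $(Y_i-x_ib^\circ)/s_i^\circ$. By B1 and B4,

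$$|F_i(y)-F_i(\tilde y)|\le C|y-\tilde y|^\gamma,\qquad \sup_{|y|\le2}|F_i(y)-F(y)|\le C\eta^\gamma. \tag{C.1}$$

For given $(b,s,u)$ write

$$w_i=w_i(s,u),\qquad w(A)=\sum_{i\in A}w_i,\qquad r_i=s_i/s_i^\circ,\qquad g_i^\pm=\{x_i(b-b^\circ)\pm s_i\}/s_i^\circ .$$

Thus $P(Y_i\le x_ib\pm s_i)=F_i(g_i^\pm)$ and $g_i^+-g_i^-=2r_i$. Every level set $\{i:w_i>t\}$ belongs to $\mathcal A$.

Call $(s,u)$ *informative* if $u'S(s)u\ge\frac12u'S^\circ u$. In that case

$$w_ir_i^2\le2w_i(s^\circ,u)\le2p/i. \tag{C.2}$$

Put $R=(D\ell)^{-1/2}$, which tends to infinity, and $\bar w_i=\min(w_i,R/i)$. Define

$$U=\sup\Big|\sum_{i\in A}\bar w_i\{2\xi_i1(Y_i\le x_ib\pm s_i)-F_i(g_i^\pm)\}\Big|,$$

$$V=\sup\sum_i(w_i-\bar w_i)\,1(|Y_i-x_ib|\le s_i).$$

The first supremum is over all $b,s,u,A$ and both signs. The second is over all $b$ and all informative $(s,u)$.

*Step (ii): the bound on $U$.* We have $\bar w_i=\int_0^\ell1(w_i>t,\ i<R/t)\,dt$. For fixed $t$, only the nonrandom set of indices $i<R/t$ is involved. The sets of points $(i,y,\xi)$ defined by

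$$i\in A,\qquad w_i>t,\qquad \xi=1,\qquad y\le x_ib\pm s_i$$

lie in a class of VC dimension at most $CD$, by B3 and Appendix A. Hence (A.1) gives

$$EU\le C\int_0^\ell(DR/t)^{1/2}dt\le C(D\ell)^{1/4}. \tag{C.3}$$

*Step (iii): the bound on $V$.* The sum defining $V$ equals

$$\int_0^\ell\#\{i\ge R/t:\ w_i>t,\ |Y_i-x_ib|\le s_i\}\,dt. \tag{C.4}$$

Fix $t\in(0,\ell]$, so that $Dt\le1$. Put $R_j=R^{2^j}$ for $j\ge0$, and divide the indices $i\ge R/t$ into the nonrandom layers

$$I_j=\{i\le N:R_j\le it<R_j^2\}.$$

If $i\in I_j$ and $w_i>t$, then (C.2) gives $r_i\le(2p/R_j)^{1/2}$. Also $r_i\ge1/\Lambda$ and $it\le N/D$. A layer can therefore contribute only if $R_j\le\min(N/D,2p\Lambda^2)$. The number of such $j$ is at most

$$C\log\log(16+\min(N/D,\Lambda))=C\kappa/(D\ell).$$

For such a layer, consider the sets

$$G=\{(i,y):i\in A\cap I_j,\ |y-x_ib|\le(2p/R_j)^{1/2}s_i^\circ\},\qquad A\in\mathcal A,\ b\in\mathbb Q^p .$$

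They form a class of VC dimension at most $CD$. With $Z_i=Y_i$, (C.1) gives $EX(G)\le CR_j^{-\gamma/2}|A\cap I_j|$. Apply Lemma A.1 with $k=\lceil R_j^{\gamma/4}\rceil$ and $n=|I_j|\le R_j^2/t$. Simultaneously for all $A$ and $b$,

$$X(G)\le CR^{-\gamma/4}|A\cap I_j|+M_j(t),$$

where $M_j(t)\ge0$ is the supremum in (A.2). Since $\log k\ge(\gamma/4)\log R_j$ and $\log R_j\ge2^j$,

$$EM_j(t)\le CD\{1+2^{-j}\log(1/(Dt))\}.$$

Now take $A=\{i:w_i>t\}$, sum over the contributing layers, and integrate over $t$. Because $\int_0^\ell\#\{i:w_i>t\}\,dt=1$, (C.4) yields

$$EV\le CR^{-\gamma/4}+C\kappa+CD\ell\log(e/(D\ell)). \tag{C.5}$$

We have $D\ell\le\kappa$, and every positive power of $\kappa+\eta$ is $o(\delta)$. By (C.3) and (C.5), the event $U+V\le\delta/2$ has probability tending to one. The rest of the argument takes place on this event, and its $o(1)$ bounds are nonrandom.

*Step (iv): acceptable vectors.* At $(b^\circ,s^\circ)$ we have $g_i^\pm=\pm1$ and $w_i\le p/i$, so that $\bar w_i=w_i$. Hence $T(b^\circ,s^\circ)\le U+C\eta^\gamma\le\delta$, and $s^\circ$ is acceptable.

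Next suppose that $T(b,s)\le\delta$ and that $(s,u)$ is informative. By (C.1) there is a constant $r_*\in(0,1)$ such that $F_i(g_i^+)-F_i(g_i^-)\le1/4$ on

$$A_0=\{i:r_i<r_*\}\in\mathcal A .$$

Subtracting the two sums in (3.2) that correspond to $A_0$ gives the first inequality below. Splitting $w_i$ into $\bar w_i$ and $w_i-\bar w_i$ gives the second:

$$\tfrac12w(A_0)-2\delta\le\sum_{i\in A_0}2\xi_iw_i1(-s_i<Y_i-x_ib\le s_i)\le\tfrac14w(A_0)+2U+2V .$$

Therefore

$$w(A_0)\le12\delta. \tag{C.6}$$

If $w_i>\bar w_i$, then $r_i^2<2p/R<r_*^2$ by (C.2), so $i\in A_0$. Thus $\sum(w_i-\bar w_i)\le12\delta$. For every $A\in\mathcal A$ and both signs, it follows that

$$\Big|\sum_{i\in A}w_i\{F_i(g_i^\pm)-\alpha_\pm\}\Big|\le\delta+U+24\delta\le26\delta. \tag{C.7}$$

Fix $\nu\in(0,1)$. The four sets

$$\{g_i^+>1+\nu\},\quad\{g_i^+<1-\nu\},\quad\{g_i^->-1+\nu\},\quad\{g_i^-<-1-\nu\}$$

belong to $\mathcal A$. On each of them the corresponding difference $F_i(g_i^\pm)-\alpha_\pm$ has constant sign and is bounded away from zero, by B1 and (C.1). Outside their union, $|r_i-1|\le\nu$. Hence (C.7) gives

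$$w(B)\le C_\nu\delta,\qquad B=\{i:|r_i-1|>\nu\}. \tag{C.8}$$

Consequently

$$\frac{u'S^\circ u}{u'S(s)u}=\sum w_ir_i^2\ge(1-\nu)^2(1-C_\nu\delta).$$

When $(s,u)$ is not informative, this ratio exceeds 2. Since $\nu$ is arbitrary, we have in the order of positive semidefinite matrices

$$S(s)\le(1+o(1))S^\circ\quad\text{uniformly over acceptable }s. \tag{C.9}$$

*Step (v): the selected vector.* By (C.9) the supremum in (3.3) is finite, so $\hat s$ is acceptable and satisfies (3.3). Let

$$\Gamma=(S^\circ)^{-1/2}S(\hat s)(S^\circ)^{-1/2}.$$

Its eigenvalues are at most $1+o(1)$. Their product is at least $1-\delta$, because $s^\circ$ is acceptable. Hence $\Gamma\to I_p$, and $(\hat s,u)$ is informative for every $u$.

Now let $r_i$, $A_0$ and $B$ refer to $\hat s$. If $u_1,\dots,u_p$ are the columns of $(S^\circ)^{-1/2}$, then

$$\pi_i^\circ/r_i^2=\sum_{k=1}^p\Gamma_{kk}\,w_i(\hat s,u_k).$$

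Together with (C.6) and (C.8), this gives

$$\sum_i\pi_i^\circ/r_i^2\to p,\qquad\sum_{i\in A_0}\pi_i^\circ/r_i^2\le C\delta,\qquad\sum_{i\in B}\pi_i^\circ/r_i^2\le C_\nu\delta. \tag{C.10}$$

Thus $\sum_{i\notin B}\pi_i^\circ\ge(1-\nu)^2p-o(1)$, and so $\sum_{i\in B}\pi_i^\circ\le2\nu p+o(1)$. It follows that

$$\sum_i\pi_i^\circ(r_i^{-1}-1)^2\le\nu^2\sum_{i\notin B}\pi_i^\circ/r_i^2+\sum_{i\in B}\pi_i^\circ(1+r_i^{-2})\le3\nu p+o(1).$$

The left side therefore tends to zero. Finally, $\pi_i\le e^{4\eta}\pi_i^\circ$ and $|c_i-r_i^{-1}|\le(e^\eta-1)/r_i$. With (C.10), these give the first part of (3.4). If $K=2/r_*$, then $c_i>K$ implies $i\in A_0$, and (C.10) gives the second part. □

## APPENDIX D

**Proof of Theorem 3.** Put

$$L=\lfloor\tfrac12\log\log N\rfloor,\qquad m=\lceil\log N\rceil,\qquad n_j=m^{4^j},\qquad\zeta=\ell L/2 .$$

For large $N$ we have $\frac15\ell\log\log N\le\zeta\le m-1$.

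Form a rooted tree with levels $1,\dots,L$ below the root. The root has $n_1$ children, and each node on level $j<L$ has $n_j^3$ children. Level $j$ thus has $n_j$ nodes. Since $\log n_L\le(\log N)^{\log2}\log m=o(\log N)$, the tree has fewer than $N$ nodes. Assign one observation with $x_i=1$ to each node other than the root. For the remaining observations take $x_i=0$ and $\sigma_i=1$.

We describe $\mathcal M$ through the precisions $1/\operatorname{Var}Y_i$. In the *baseline* member, every node on level $j$ has precision $1/(Ln_j)$, so the total over the tree is one. There is one further member for each path from the root to a leaf. It is obtained by adding $\zeta/L$ to the precision of each observation on that path, which makes the total $1+\zeta$. All leverages are at most $\zeta/L+1/(Ln_1)\le\ell$.

To bound the dimension, fix $n$ points $(i,y)$. A path meets their indices in a set that is empty or is determined by its deepest element, so there are at most $n+1$ such sets. Once these sets are given for $s$ and $\tilde s$, the triples $(x_i,s_i,\tilde s_i)$ are fixed. The polynomial $P$ ranges over a vector space of dimension 10, so it then produces at most $(n+1)^{10}$ subsets. Since $(n+1)^{12}<2^n$ at $n=80$, B3 holds with $D=80$.

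Let $P_\beta$ be the baseline law, and let $\bar P_\beta$ be the uniform mixture of the path laws. If the precision of a normal variable is multiplied by $r\ge1$, the likelihood ratio has second moment $r/(2r-1)^{1/2}\le r^{1/2}$ under the original law. On level $j$ the factor is

$$r=1+\zeta n_j\le mn_j\le n_j^{5/4}.$$

Two independent uniform paths agree through level $k$ with probability $1/n_k$, and they never meet again after separating. Since $\prod_{j\le k}n_j\le n_k^{4/3}$,

$$E_{P_\beta}\Big(\frac{d\bar P_\beta}{dP_\beta}\Big)^2\le1+\sum_{k=1}^Ln_k^{-1}\prod_{j\le k}n_j^{5/8}\le1+\sum_{k=1}^Ln_k^{-1/6}\le1+Lm^{-2/3}.$$

Hence the total variation distance between $P_\beta$ and $\bar P_\beta$ tends to zero, uniformly in $\beta$.

For (i), suppose that $\tilde\beta$ satisfies (2.4) uniformly. By the expansion of $\hat\beta_{opt}$ in Appendix B, there is a constant $v>0$ with the following property. The distribution function of $\tilde\beta-\beta$ is uniformly within $o(1)$ of that of $N(0,v)$ under $P_\beta$, and of that of $N(0,v/(1+\zeta))$ under all path laws. The latter approximation then holds under $\bar P_\beta$. Since $\zeta$ is bounded away from zero, this contradicts the total variation bound.

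For (ii), note that under $P_\beta$ the weighted mean is sufficient and has law $N(\beta,1)$. Its minimax property gives

$$\sup_\beta P_\beta(|\tilde\beta-\beta|>y)\ge P(|Z|>y)\qquad\text{for every }y>0 .$$

The same bound holds up to $o(1)$ under $\bar P_\beta$, and therefore for the supremum over path laws. Under each path law, $\operatorname{sd}(\sigma)=(1+\zeta)^{-1/2}$. Taking $y=t(1+\zeta)^{-1/2}$ gives (4.1). □

## APPENDIX E

**Proof of the Corollary.** (i) Let $\mathcal M$ consist of the positive vectors $(H(x_i,b,\vartheta))_{i\le N}$ whose leverages are at most $\ell_N$, and take $\eta=1/N$. The real field with exponentiation is o-minimal (Wilkie (1996)), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski (1992)). The sets

$$\{(x,y):P(x,H(x,b,\vartheta),H(x,\tilde b,\tilde\vartheta))>y\}$$

form one such family, which does not depend on $N$ or on the design. Thus $D$ is bounded, and B3–B5 hold. If the scales lie in a known compact set, impose that restriction on $\mathcal M$ as well, so that $\Lambda$ is bounded.

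(ii) Let $\eta\to0$ so slowly that $(J/\eta)\ell_N\log\log(16+N/J)\to0$, and put $k=\lceil J/\eta\rceil+1$. Let $\mathcal M$ consist of the vectors $(G(x_ib))_{i\le N}$ with leverages at most $2\ell_N$, where $G$ is a positive step function with at most $k$ steps. Order the $\tau_i$, and start a new step whenever the accumulated variation of $\log H$ reaches $\eta$. This produces a vector $s^\circ$ as in B4, with leverages at most $e^{4\eta}\ell_N\le2\ell_N$.

It remains to show that $D\le Ck$. Fix $n$ points $(i,y)$, with $n$ a large multiple of $k$. As $b$ varies, the numbers $x_ib$ have at most $(Cn)^{2p}$ weak orderings. Each ordering can be cut into at most $k$ consecutive blocks in at most $(en/k)^k$ ways.

Given the blocks for $s$ and $\tilde s$, the expressions $P(x_i,s_i,\tilde s_i)-y$ are polynomials of degree at most three in $q=2k+C$ variables, namely the step heights and the coefficients of $P$. For $n\ge q$, any $n$ such polynomials have at most $(Cn/q)^q$ sign patterns (Warren (1968); Goldberg and Jerrum (1995)). The logarithm of the total number of subsets is thus at most $C\log n+Ck\log(Cn/k)$. This is less than $n\log2$ when $n/k$ is a sufficiently large constant. Hence $D\le Ck$, and B5 follows. □

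**Proof of the Proposition.** (i) Put $\omega_i=|t_i|^{-2\theta}$ and $\bar a=\sum\omega_ia_i/\sum\omega_i$, so that $|\bar a|\le1$. The first normal equation gives

$$(1,\bar a)(\tilde\beta-\beta)=\sum\omega_i\sigma_i\epsilon_i\Big/\sum\omega_i .$$

The denominator is $O(n\log n)$. For the index with $t_i=1/(2n)$, the quantity $\omega_i^2\sigma_i^2$ has order $n^{3\theta}$. The displayed variable is normal, and $N$ times its variance is at least a positive multiple of $n^{3\theta-1}/\log^2n$, which diverges.

(ii) Use $z_i$ and $d_i$ from Appendix B, now with $c_i=|a_i/t_i|^{1/2}$. Separating the indices with $|a_i|\le2n^{-1/2}$ from the others, one finds

$$S_{11}\sim\sum|t_i|^{-1}\sim2n\log n,\qquad\sum|a_it_i|^{-1/2}\sim n\log n,\qquad\sum(c_i-1)^2|a_i|=O(\log n).$$

Since $S_{22}=n$, the last relation says that $\sum(c_i-1)^2z_{i2}^2\to0$. With the Cauchy–Schwarz inequality for the off-diagonal terms, we obtain

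$$\sum c_i^2z_iz_i'\to I_2,\qquad\sum c_iz_iz_i'\to\operatorname{diag}(\tfrac12,1),\qquad\max_i c_i\|z_i\|\to0 .$$

As $d\to0$, the variable $|\epsilon_1-d|-|\epsilon_1|+d\operatorname{sign}\epsilon_1$ has mean $f(0)d^2(1+o(1))$ and second moment $O(|d|^3)$. Therefore

$$\sum c_i(|\epsilon_i-d_i|-|\epsilon_i|)=-\Delta'\sum c_iz_i\operatorname{sign}\epsilon_i+f(0)(\tfrac12\Delta_1^2+\Delta_2^2)+o_p(1).$$

By Lindeberg's theorem and the convexity argument of Appendix B, the first coordinate of $S^{1/2}(\tilde\beta-\beta)$ is asymptotically normal with variance $1/f(0)^2$. For $\hat\beta_{opt}$ the corresponding variance is $1/\lambda^2=1/(4f(0)^2)$. □
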